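# One Coreset for Every Bandwidth: Plotting Kernel Regression to Within a Pixel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel regression of a time series is often explored by plotting it and varying the bandwidth. Known coresets do not fully support this: their guarantees lapse where the data is sparse, or their size grows without bound as the bandwidth shrinks.

We ask whether one small data set can reproduce the plot, to within a pixel, at every bandwidth and every query. It can. For a fixed screen, $\Theta(\log n)$ points are necessary and sufficient for $n$ observations, with no assumption on their density or spacing. The points must be newly created, since a reweighted subset can need $\Omega(n)$ points. For data in the plane, even new points can save only a logarithmic factor.

## 1 Introduction

Zheng and Phillips [ZP17] introduced coresets for Nadaraya–Watson regression. Their grid coreset has error $\varepsilon$ wherever the density exceeds a threshold $\rho$. Its size is $O((\Delta/\varepsilon\rho)^d)$, where $\Delta$ is the diameter of the data measured in bandwidths.

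Their motivation includes visualization, and they leave the bandwidth to the user. A user who lowers the bandwidth increases $\Delta$ and pushes queries below the threshold, so the discarded data is needed again. We ask whether it can be discarded for good.

### 1.1 Basic Definitions

Each point $p$ of a data set $X$ has a position $p_x$, a label $p_y$ and a weight $\omega_p>0$. With $K_\sigma(x,q)=\exp(-\|x-q\|^2/\sigma^2)$, set
$$\mathrm{kde}_X(q,\sigma)=\sum_{p}\omega_pK_\sigma(p_x,q),\qquad \mathrm{reg}_X(q,\sigma)=\frac{\sum_p\omega_pK_\sigma(p_x,q)\,p_y}{\mathrm{kde}_X(q,\sigma)}.$$
The term of $p$ in $\mathrm{kde}_X$ is its *contribution*, and its fraction of the sum is its *share*. The input $P$ has $n$ points of weight one, and $M$ is the range of its labels. Positions are real numbers unless stated otherwise.

### 1.2 Coresets for Plots

Purely vertical error allows no compression over all bandwidths. If the labels alternate, the regression at small $\sigma$ crosses the middle level $n-1$ times, which takes $n$ points by Descartes' rule of signs. A screen, however, also has limited horizontal resolution.

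Call a weighted set $S$ an **$(\eta,\varepsilon)$-plot coreset** of $P$ if, for every $\sigma>0$ and every $q$, there are $q',q''$ within distance $\eta$ of $q$ with
$$|\mathrm{reg}_S(q,\sigma)-\mathrm{reg}_P(q',\sigma)|\le\varepsilon M,\qquad |\mathrm{reg}_P(q,\sigma)-\mathrm{reg}_S(q'',\sigma)|\le\varepsilon M .$$
So the two graphs are always within one $\eta\times\varepsilon M$ pixel in Hausdorff distance. No spike is lost or invented, however narrow. Let $w=\max\{1,\mathrm{diam}(P_x)/\eta\}$ be the width of the data in pixels.

### 1.3 Our Approach

Once the bandwidth is well below a pixel, a value that appears near the data stays nearby at all smaller bandwidths. So each pixel column has only $O(1/\varepsilon)$ important bandwidths, at which new values appear.

The difficulty is to avoid showing a value too early. A sparse set exposes its individual labels at bandwidths where the full data still averages them out. We therefore smooth the data onto a nonuniform grid. At each important bandwidth, the effective kernel of this grid is close to a nonnegative mixture of the true kernels. It can then only average values that the true plot already shows.

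### 1.4 Our Results

**Theorem 1.** For $\varepsilon\le1/2$, every $P$ with $P_x\subset\mathbb R$ has an $(\eta,\varepsilon)$-plot coreset of size $O(w\,\varepsilon^{-10}\log(n/\varepsilon))$. Its labels lie in the range of those of $P$.

**Theorem 2.** In the worst case:

- (a) For $\varepsilon\le1/10$ and $n\ge\varepsilon^{-2}$, a plot coreset needs $\Omega(\varepsilon^{-1}\log n)$ points, even for $w=1$.
- (b) For $w=8$ and $\varepsilon=1/4$, a plot coreset that is a reweighted subset of $P$ needs $\Omega(n)$ points.
- (c) For $P_x\subset\mathbb R^2$, $w=O(1)$ and $\varepsilon=1/20$, any plot coreset needs $\Omega(n/\log n)$ points.

If a lookup table may replace the data set, the dependence on $\varepsilon$ improves.

**Theorem 3.** For every compact interval $J$, the maximum and the minimum of $\mathrm{reg}_P(\cdot,\sigma)$ on $J$ each have total variation at most $(4\ln n+1)M$ over $\sigma\in(0,\infty)$.

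Hence $O(w\varepsilon^{-1}\log n)$ numbers record the extremes of $w$ pixel columns, to accuracy $\varepsilon M$, at all bandwidths.

### 1.5 Related Work

The sampling bound of [ZP17] builds on [JKPV11]. It does not depend on the bandwidth, but it needs the density threshold. Supervised kernel thinning [GCD24] compresses regression for a given kernel.

Softmax attention is the same ratio of exponential sums. Its coresets [LAK26, SM26] grow with the query radius, which plays the role of an inverse squared bandwidth. The any-temperature data structure of [HC26] uses near-linear space. We know of no earlier sublinear guarantee for all queries and all bandwidths.

Pixel-level error comes from M4 aggregation [JJHM14], which preserves the plot of one unsmoothed series, and from Hausdorff approximation [Sen90]. Tracking features across bandwidths is the subject of scale space [CM00]. The evolution equation behind Theorem 3 is known; see [Tan26, §4.2]. The factor $\log n$ has the same origin as in exponential histograms [DGIM02]. Our construction borrows two ideas from [ZP17]: progressively coarser grids, and extra points labeled by regression values.

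## 2 Aggregation Method

Assume the labels lie in $[0,1]$ and $\varepsilon$ is below a small absolute constant. By rescaling, it suffices to build an $(O(1),O(\varepsilon))$-plot coreset when $\mathrm{diam}(P_x)\le w$. All implied constants are absolute. Set
$$\ell=\ln(n/\varepsilon),\quad \Lambda=\ell/\varepsilon^5,\quad Z=3\sqrt\Lambda,\quad \sigma_0=20/\sqrt\Lambda,\quad \delta=\Lambda^{-2},\quad \kappa_0=\Lambda^4 .$$
The *levels* are the multiples of $\varepsilon$ in $[0,1]$. Let $\gamma_0$ be the largest power of two at most $\Lambda^{-7}$. The *scales* are the powers of two in $[\gamma_0,1]$.

**Runs and columns:** Split $P$ into *runs* at all gaps of length at least 10. We build a set $S_Q$ for each run $Q$ and return their union $S$. Let $[\alpha,\beta]$ be the hull of $Q_x$, and put $H_r=[\alpha-r,\beta+r]$.

Starting from $\alpha$, repeatedly cut at the first data position at least 10 beyond the last cut. The cuts, $\alpha$ and $\beta$ are the *fences*. The *columns* are the intervals between consecutive fences, with the outer ones extended to cover $H_2$. If $\alpha=\beta$, the only column is $H_2$.

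In each column $J$ fix a longest gap between consecutive data positions, if there is one. Let $g_J$ be the larger of its length and $\delta$, and put $\sigma_J=g_J/\sqrt\Lambda\le\sigma_0/2$.

**Witnesses:** For a column $J$ and a level $u$, consider the pairs $(f,\tau)$ with $f\in J$, $\tau\le\sigma_0$ and $|\mathrm{reg}_Q(f,\tau)-u|\le\varepsilon$. If there are any, fix one with the largest $\tau$ and call it the *witness*. The *foci* are the fences, the ends of the fixed gaps, and the witness positions in $H_0$.

**Resolution:** A scale $\gamma$ is *critical* at a focus $f$ if $\gamma\in\{\gamma_0,1\}$, or if $\gamma\le Z\tau/\varepsilon<2\gamma$ for a witness bandwidth $\tau$ of a column within distance 100 of $f$. Put $A(f,\gamma)=\Lambda/\varepsilon^2$ at critical scales and $A(f,\gamma)=Z/\varepsilon^2$ otherwise.

For $f\in\{\alpha,\beta\}$, let $m(\gamma)$ count the points of $Q$ within $\gamma$ of $f$. Put $h(\gamma)=\ln\frac{m(\gamma)}{\varepsilon\, m(\gamma/4)}$ and add $h(\gamma)/\varepsilon$ to $A(f,\gamma)$. Define the smoothing width $s$ by
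$$\frac1{s(x)}=\sum_{f,\gamma}A(f,\gamma)\frac{\gamma}{\gamma^2+(x-f)^2}.$$

**Grid:** Start at $\alpha-\Lambda^{-4}$ and step from $z$ to $z+\varepsilon s(z)$, stopping before passing $\beta+\Lambda^{-4}$. A data point at $x$ sends weight
$$T(x,z)=\frac{\varepsilon s(z)}{\sqrt\pi\,s(x)}K_{s(x)}(x,z)$$
to each grid point with $|z-x|\le Zs(x)$, and nothing elsewhere. The *aggregate* at $z$ has the total weight received and the correspondingly weighted mean label.

When $g_J>\delta$, call the middle tenth of the fixed gap a *hole*. At each grid point $z$ outside the holes, add a *floor point* with weight $e^{-2\Lambda}$ and label $\mathrm{reg}_Q(z,\sigma_0)$. Let $G$ consist of the aggregates and the floor points.

**Posts:** These reproduce the plot far from the run. Let
$$V(t)=\sum_{p\in Q}p_ye^{tp_x}\Big/\sum_{p\in Q}e^{tp_x}.$$
Choose $\kappa_0=t_1<\dots<t_N<t_{N+1}=\infty$ so that $V$ varies by at most $\varepsilon$ on each $[t_j,t_{j+1}]$. Lemma 2 below allows $N\le1+(\ln n)/\varepsilon\le\Lambda$. *Post* $j$ has position $\beta+j\delta$, label $V(t_j)$ and weight $e^{-\delta(t_1+\dots+t_j)}$. Mirror this construction to the left of $\alpha$.

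**Markers:** These supply values that first appear at very small bandwidths. Give each column a *site*: an interval of length $g_J/10$, free of $G$ and of posts, at distance at least $\delta/4$ from all fences. Use the hole if there is one. Otherwise, use the interval starting at $\beta+\delta/4$ for the last column, and a space between grid points in $H_0$ for the others (Lemma 4 provides one).

Each witness of $J$ with $\tau\le\sigma_J$ gets a *marker*, labeled with its level. Place these markers in the site, at least $\varepsilon g_J/20$ from each other and from its ends. Assign them distinct powers $\tau'$ of $1+\varepsilon^2/\ell$ with $\tau\le\tau'\le(1+2\varepsilon/\ell)\tau$. Insert them in order of decreasing $\tau'$. If $X$ is the set built so far, the marker at $c$ gets weight
$$\min_q\frac{\mathrm{kde}_X(q,\tau')}{\varepsilon K_{\tau'}(c,q)} .$$
The minimum exists because $X$ has points on both sides of $c$. The set $S_Q$ consists of $G$, the posts and the markers.

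## 3 Analysis

Call a ratio *negligible* if it is at most $(n/\varepsilon)^{O(1)}e^{-\Omega(\ell/\varepsilon)}$, and call points negligible if their share is. Any $(n/\varepsilon)^{O(1)}$ negligible ratios sum to less than $\varepsilon$. For a query $(q,\sigma)$ and a run, let $D=\mathrm{dist}(q,H_0)$, and call $\kappa=2D/\sigma^2$ the *tilt*.

**Structural results:** We begin with three facts about weighted means.

**Lemma 1.** If nonnegative, nonzero weight vectors satisfy $\|g-g'\|_1\le\theta\|g\|_1$, their weighted means of the labels differ by at most $\theta$.

*Proof.* If $v$ is the $g'$-mean, then $\sum g_p(p_y-v)=\sum(g_p-g'_p)(p_y-v)$. ∎

**Lemma 2.** For reals $d_1,\dots,d_n$ and labels $y_i\in[0,1]$, let $F(t)=\sum y_ie^{-td_i}/\sum e^{-td_i}$. Then $|tF'(t)|\le\ln n$ for $t>0$, and $F$ has total variation at most $\ln n$ on $(0,\infty)$.

*Proof.* Assume $0=d_1\le\dots\le d_n$. Put $g_i=e^{-td_i}$ and $\pi_i=g_i/\sum_j g_j\le g_i$. Then
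$$|tF'|=\Big|\sum\pi_i(y_i-F)\,td_i\Big|\le\sum\pi_i\ln(1/\pi_i)\le\ln n.$$
Let $a_k$ be the mean of $y_1,\dots,y_k$. Summation by parts gives $F=a_1+\sum_{k\ge2}(a_k-a_{k-1})\Pi_k$, where $\Pi_k=\sum_j\min(g_j,g_k)/\sum_jg_j$. Each $\Pi_k\in[0,1]$ is monotone in $t$, because
$$\frac{1-\Pi_k}{\Pi_k}=\frac{\sum_{j<k}(g_j/g_k-1)}{k+\sum_{j>k}g_j/g_k}$$
is nondecreasing. Finally, $|a_k-a_{k-1}|\le1/k$. ∎

In particular, changing $\sigma$ or $t$ by a factor $1\pm O(\varepsilon/\ell)$ changes $\mathrm{reg}_Q(q,\sigma)$ or $V(t)$ by $O(\varepsilon)$.

*Proof of Theorem 3.* With time $\sigma^2/4$, the function $R=\mathrm{reg}_P$ is a ratio of two solutions of the heat equation. Its time derivative is therefore $R_{qq}+2(\ln\mathrm{kde}_P)_qR_q$. Apply the parabolic maximum principle on $J\times[\sigma,\sigma']$. It shows that $\max_JR$ rises from $\sigma$ to $\sigma'$ by at most the combined variation of $R$ at the two endpoints of $J$ over $[\sigma,\sigma']$. By Lemma 2 its positive variation is at most $2\ln n$, and its negative variation is at most one more. The minimum is symmetric. ∎

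**Lemma 3 (persistence).** Let $X$ have total weight $(n/\varepsilon)^{O(1)}$, of which at least $1/2$ lies within distance 7 of $q$. For $\sigma\le\tau\le2\sigma_0$ there is a $q'$ with $|\mathrm{reg}_X(q',\sigma)-\mathrm{reg}_X(q,\tau)|\le\varepsilon$. It lies within 9 of $q$ and within 1 of the hull of $X_x\cup\{q\}$.

*Proof.* For $\sigma<\tau$, the kernel $K_\tau(x,q)$ is a constant multiple of $\int K_\sigma(x,z)K_{\sqrt{\tau^2-\sigma^2}}(z,q)\,dz$. The integrand is a Gaussian in $z$ of bandwidth at most $\tau/2$, centered between $x$ and $q$.

Points farther than 8 from $q$ are negligible at $(q,\tau)$. Let $I$ be the 1-neighborhood of the hull of $q$ and the other points. Restricting the integral to $I$ changes the contributions negligibly. The resulting mean is an average of $\mathrm{reg}_X(z,\sigma)$ over $z\in I$, so it is attained in $I$. ∎

Say that $X$ **shows** $v$ near $q$ at $\sigma$ if $\mathrm{reg}_X(q',\sigma)=v\pm O(\varepsilon)$ for some $q'\in H_3$ with $|q'-q|=O(1)$. By continuity, convex combinations of shown values are shown.

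### 3.1 Accuracy of the Grid

**Lemma 4.** Let $L(x)$ be $\gamma_0$ plus the distance from $x$ to the foci. On $H_3$:

- (a) $s(x)=O(\gamma/A(f,\gamma))$ whenever $|x-f|=O(\gamma)$. In particular, $s=O(\varepsilon^2L/Z)$ and $s=O(\varepsilon^2/\Lambda)$.
- (b) $|s^{(i)}|=O(s/L^i)$ for $i\le3$, so $s$ is $O(\varepsilon^2/Z)$-Lipschitz.
- (c) $s\ge\Lambda^{-O(1)}$, and each column has $O(\Lambda/\varepsilon^5)$ grid points.

*Proof.* For (a), keep one term of $1/s$, and note that $L\le11$. For (b), the $i$th derivative of each term is at most $O(L^{-i})$ times that term.

For (c), a column has $O(1/\varepsilon)$ foci. Each has $O(1/\varepsilon)$ critical scales and $O(\log\Lambda)$ others. Also $\sum_\gamma h(\gamma)$ telescopes to at most $2\ln n+O(\log\Lambda\log\frac1\varepsilon)$. So the coefficients $A$ of a column sum to $O(\Lambda/\varepsilon^4)$. Each kernel $\gamma/(\gamma^2+(x-f)^2)$ has integral $\pi$ and is at most $\min\{1/\gamma_0,(x-f)^{-2}\}$. Hence $1/s=O(\Lambda/(\varepsilon^4\gamma_0))$ and $\int_Jdx/(\varepsilon s)=O(\Lambda/\varepsilon^5)$. ∎

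There are $O(w)$ columns, so $|S|=O(w\ell/\varepsilon^{10})$. The sites exist because $\delta\Lambda/\varepsilon^5=1/\ell$ is small and all columns but the last have length at least 10. By (a), no weight travels more than $\gamma_0$ past a focus.

A data point at $x$ contributes $\psi(x)=\sum_zT(x,z)K_\sigma(z,q)$ through the aggregates. Put $\sigma_x^2=\sigma^2+s(x)^2$. Then
$$K_{s(x)}(x,z)K_\sigma(z,q)=K_{\sigma_x}(x,q)\,K_{s(x)\sigma/\sigma_x}\big(z,\;x+(q-x)s(x)^2/\sigma_x^2\big).$$
A Riemann sum of a unimodal function errs by at most a constant times its mesh times its maximum. So each point sends total weight $1\pm O(\varepsilon)$, and if $s(x)\le3\sigma$,
$$\psi(x)=(1\pm O(\varepsilon))\frac{\sigma}{\sigma_x}K_{\sigma_x}(x,q)\pm e^{-Z^2}.\tag{1}$$

Call $x$ *resolved* if $s(x)(|x-q|+\sigma)\le\sqrt\varepsilon\,\sigma^2$. The Gaussian in $z$ is then centered within $s(x)$ of $x$, so the truncation error is also small in relative terms. This gives $\psi(x)=(1\pm O(\varepsilon))K_\sigma(x,q)$.

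Call the aggregates *faithful* at $(q,\sigma)$ if
$$\sum_{p\in Q}|\psi(p_x)-K_\sigma(p_x,q)|=O(\varepsilon)\,\mathrm{kde}_Q(q,\sigma).$$
They then match $\mathrm{kde}_Q$ within a factor $1\pm O(\varepsilon)$, and $\mathrm{reg}_Q$ within $O(\varepsilon)$.

**Lemma 5.** The aggregates are faithful in each of these cases:

- (a) $q\in H_0$ and $\sigma\ge\sigma_0$;
- (b) $q\in H_0$, $(q,\tau)$ is a witness of $J$ with $\tau>\sigma_J$, and $\sigma\in[\tau,2\tau]$;
- (c) $q\notin H_0$, $\sigma\ge\Lambda^{-6}$ and $\kappa\le\Lambda^6$.

The floor is negligible in (a) and (b), and in (c) when $\kappa\le10\kappa_0$.

*Proof.* In (a) and (b) there is data within $\sigma\sqrt\Lambda$ of $q$. So $\mathrm{kde}_Q\ge e^{-\Lambda}$ and the floor is negligible. If $|x-q|\le2Z\sigma$, Lemma 4(a) at a critical scale of order $\min\{1,Z\sigma/\varepsilon\}$ gives $s(x)=O(\varepsilon\sigma/Z)$, so $x$ is resolved. Farther points move by at most $|x-q|/2$, and contribute at most $2e^{-Z^2}$ each.

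For (c), let $q>\beta$. Relative to a point at $\beta$, a point at $x=\beta-d$ contributes $e^{-U(d)}$, where $U(d)=\kappa d+d^2/\sigma^2$. Group the depths $d\le1$ into the band $[0,\gamma_0]$ and the bands $(\gamma/2,\gamma]$ for larger scales. In band $\gamma$,
$$s(x)\le\frac{2\varepsilon\gamma}{h(\gamma)},\qquad \frac{|x-q|+\sigma}{\sigma^2}\le\frac{U(\gamma)+\sqrt{U(\gamma)}}{\gamma}.$$
So the band is resolved if $U(\gamma)\le100h(\gamma)$. This includes the first band.

Otherwise its weight stays at depth at least $3\gamma/8$, and $U(3\gamma/8)-U(\gamma/4)\ge\frac5{64}U(\gamma)$. Before or after smoothing, its contribution relative to $\mathrm{kde}_Q$ is at most
$$\frac{2m(\gamma)e^{-U(3\gamma/8)}}{m(\gamma/4)e^{-U(\gamma/4)}}\le2\varepsilon e^{-U(\gamma)/16}.$$
These bounds sum to $O(\varepsilon)$, since $U(\gamma)\ge1$ and $U(2\gamma)\ge2U(\gamma)$.

A point with $d>1$ is resolved if $U(d)\le4\Lambda$, since $s=O(\varepsilon^2/\Lambda)$. Otherwise it contributes at most $2e^{-U(d/2)}\le2e^{-\Lambda}$ relative to $\beta$. A floor point contributes at most $e^{-2\Lambda+\kappa/\kappa_0}$ relative to $\beta$. ∎

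The next lemma covers the queries at which the grid may be unfaithful. Its proof is in Appendix A.

**Lemma 6.** For $q\in H_1$ and $\sigma\le\sigma_0$, the run $Q$ shows $\mathrm{reg}_G(q,\sigma)$ near $q$ at $\sigma$.

### 3.2 Accuracy of Posts and Markers

We treat the right end of a run; the left is symmetric. First,
$$\mathrm{reg}_Q(\beta+D,\sigma)=V(\kappa)\pm O(\varepsilon)\qquad\text{if }\kappa D\ge\Lambda^2.\tag{2}$$
Indeed, the two weightings at depth $d$ differ by the factor $\exp(-(\kappa d)^2/(2\kappa D))$. This is $1-O(\varepsilon)$ when $\kappa d\le\ell$, and the other points have total share at most $\varepsilon$.

**Lemma 7.** In the union of $G$ and the posts:

- (a) The right posts are negligible if $q\le\beta$, or if $\sigma\ge\Lambda^{-6}$ and $\kappa\le\kappa_0-\Lambda^3$.
- (b) If $q\in H_1$ and $\sigma\le\sigma_0$, each post is negligible or has a label that $Q$ shows near $q$ at $\sigma$.
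- (c) If $q\ge\beta+1$ and $\kappa\ge\kappa_0/10$, the regression is $V(\kappa)\pm O(\varepsilon)$.

*Proof.* Posts weigh at most $e^{-\Lambda^2}$. For $q\le\beta$ they are farther from $q$ than the weight sent by $\beta$, so they are negligible.

Let $q>\beta$, and regard a unit weight at $\beta$ as post 0. The contributions of posts $j$ and $j-1$ have ratio
$$e^{\delta(\kappa_j-t_j)},\qquad \kappa_j=2\big(D-(j-\tfrac12)\delta\big)/\sigma^2\le\kappa .$$
This is at most $e^{-\Lambda}$ when $t_j\ge\kappa+\Lambda^3$. With Lemma 5(c), this proves (a).

For (b), we have $\kappa\le2/\sigma^2$. So post $j$ is negligible if $t_j\ge2/\sigma^2+\Lambda^3$; for $j=1$ use (a). Otherwise put $t=\min\{t_j,2/\sigma^2\}$. By Lemma 2 and (2), the label is $\mathrm{reg}_Q(\beta+1,\sqrt{2/t})\pm O(\varepsilon)$. Since $\sigma\le\sqrt{2/t}\le\sigma_0$, Lemma 3 applies.

For (c), we have $\kappa_j\ge(1-1/\Lambda)\kappa$. So post $j$ is negligible unless
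$$t_j<\kappa+\Lambda^3\quad\text{and}\quad t_{j+1}>(1-1/\Lambda)\kappa-\Lambda^3.$$
Then $[t_j,t_{j+1}]$ contains a point $(1\pm O(1/\Lambda))\kappa$, and the label is $V(\kappa)\pm O(\varepsilon)$. If $\kappa\le10\kappa_0$, then $\mathrm{reg}_G$ has this value too, by Lemma 5(c) and (2). Otherwise the kernel on $G$ is at most $e^{-\delta\kappa/2}\le e^{-5\Lambda^2}$ times that at post 1, so $G$ is negligible. ∎

**Lemma 8.** Consider a marker of column $J$ with position $c$, label $u$ and assigned bandwidth $\tau'$.

- (a) It is negligible if a fence lies weakly between $c$ and $q$.
- (b) Its share is at most $\varepsilon^2$ if $\sigma\ge(1+\varepsilon^2/\ell)\tau'$.
- (c) All markers together have share $O(\varepsilon)$ if $\sigma\ge\sigma_0$ or $D\ge1$.
- (d) $\mathrm{reg}_{S_Q}(q^*,\tau')=u\pm O(\varepsilon)$ for some $q^*\in J\cap H_1$.

*Proof.* All other points are at least $r=\varepsilon g_J/20$ from $c$, and $r^2/\tau'^2\ge\ell/(1600\varepsilon^3)$. Taking $q=c$ in the definition shows, inductively, that marker weights are negligible. The weight sent by a fence stays within $\gamma_0$ of it, which gives (a).

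For (b), put $b=2(q-c)/\sigma^2$ and write
$$\frac{\mathrm{kde}_X(q,\sigma)}{K_\sigma(c,q)}=\sum_{p\in X}\omega_pe^{\,b(p_x-c)-(p_x-c)^2/\sigma^2}.$$
With $b$ fixed, raising the bandwidth from $\tau'$ to $\sigma$ multiplies each term by at least $e^{(\varepsilon^2/\ell)r^2/\tau'^2}\ge e^{1/(1600\varepsilon)}\ge\varepsilon^{-3}$.

For (c), only the $O(1/\varepsilon)$ markers of one column escape (a), and (b) handles them when $\sigma\ge\sigma_0$. When $D\ge1$, only a site beyond $\beta$ can escape (a), and there $g_J=\delta$. If (b) does not apply, then $\sigma\le2\delta/\sqrt\Lambda$. The kernel at $c$ is then at most $e^{-\delta/(2\sigma^2)}\le e^{-\Lambda^3/8}$ times that at post 1, so the marker is negligible.

For (d), let $q^*$ attain the minimum defining the weight. On insertion, the marker has share at least $1-\varepsilon$ at $(q^*,\tau')$. By (a) and the last estimate, $q^*\in H_1$ and no fence separates it from $c$. Markers of other columns are therefore negligible there, and later markers of $J$ fall under (b). ∎

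### 3.3 Accuracy of the Coreset

**Lemma 9.** For $q\in H_1$ and $\sigma\le\sigma_0$, each of $Q$ and $S_Q$ shows, near $q$ at $\sigma$, the regression value of the other at $(q,\sigma)$.

*Proof.* Discard the markers covered by Lemma 8(a) or (b); their total share is $O(\varepsilon)$. Any other marker has a witness $(f,\tau)$ near $q$ with $\sigma\le(1+4\varepsilon/\ell)\tau$. So $Q$ shows its label, by Lemmas 2 and 3. With Lemmas 6 and 7(b) and convexity, $Q$ shows $\mathrm{reg}_{S_Q}(q,\sigma)$.

Conversely, let $u$ be a level within $\varepsilon$ of $\mathrm{reg}_Q(q,\sigma)$. Its witness $(f,\tau)$ in the column $J$ of $q$ has $\tau\ge\sigma$. By Lemma 3, it suffices to find the value $u\pm O(\varepsilon)$ in $\mathrm{reg}_{S_Q}$ on $J$, at some bandwidth in $[\tau,2\sigma_0]$.

If $\tau\le\sigma_J$, use Lemma 8(d). Otherwise put $\tau^+=(1+4\varepsilon/\ell)\tau$. Then $\mathrm{reg}_Q(f,\tau^+)=u\pm O(\varepsilon)$, and the markers have share $O(\varepsilon)$ at $(f,\tau^+)$. Let $\kappa$ be the tilt there.

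If $\kappa\le\kappa_0/2$, Lemmas 5 and 7(a) give $\mathrm{reg}_{S_Q}(f,\tau^+)=u\pm O(\varepsilon)$. Otherwise, say $f>\beta$. Since $\tau^+\ge\Lambda^{-5/2}$, we have $\kappa D=(\kappa\tau^+)^2/2\ge\Lambda^2$, so $u=V(\kappa)\pm O(\varepsilon)$ by (2). By Lemmas 7(c) and 8(c), $S_Q$ takes this value, up to $O(\varepsilon)$, at position $\beta+2$ and bandwidth $\sqrt{4/\kappa}\ge\tau^+$. ∎

*Proof of Theorem 1.* It remains to combine the runs. Each $S_Q$ has total weight $O(n)$ and lies within $1/\Lambda$ of its hull. It has weight at least $1/2$ within $1/10$ of each data position, and within $1/\Lambda$ of each end. Fix $(q,\sigma)$, and let $D$ and $\kappa$ refer to the nearest run.

*Case 1: $D\le1$ and $\sigma<\sigma_0$.* Other runs are negligible throughout $H_3$, in both $P$ and $S$. Apply Lemma 9.

*Case 2: not Case 1, and $\kappa\le\kappa_0/4$.* Then $\sigma^2\ge8/\kappa_0$. For every run of tilt at most $\kappa_0/2$, Lemmas 5, 7(a) and 8(c) preserve its density within a factor $1\pm O(\varepsilon)$ and its regression within $O(\varepsilon)$. Any other run is at distance $D'\ge\max\{2D,2\}$, and the nearest run has weight at least $1/2$ within $0.6D'$ of $q$. Since $D'^2/\sigma^2\ge\kappa_0/2$, the farther run is negligible in both sets. So $\mathrm{reg}_S(q,\sigma)=\mathrm{reg}_P(q,\sigma)\pm O(\varepsilon)$.

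*Case 3: otherwise.* Now $D>1$ and $\kappa>\kappa_0/4$, so only the runs adjacent to $q$ matter. If $q$ is at least $2/\Lambda$ from the midpoint between them, the farther one has share $O(n)e^{-2\kappa/\Lambda}$. Then (2), Lemma 7(c) and Lemma 8(c) give vertical error $O(\varepsilon)$. The same holds beyond the first or last run.

Within $2/\Lambda$ of a midpoint, both tilts vary by a factor $1\pm O(1/\Lambda)$. So the two runs have constant regressions $v,v'$ there up to $O(\varepsilon)$, in both $P$ and $S$. Both curves stay between $v$ and $v'$ and take these values at the ends of this zone, again up to $O(\varepsilon)$. Continuity finishes the proof. ∎

## 4 Lower Bounds

We now prove Theorem 2.

**Logarithmic size is necessary:** Let $\eta=1$. Put point $i$ at $2+d_i$, where $d_i=\xi^{\,n+1-i}$ and $\xi\to0$. At $\sigma^2=\sqrt{d_kd_{k+1}}$, the regression tends uniformly on $[-1,1]$ to the mean of the first $k$ labels.

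Start with $\lceil1/\varepsilon\rceil$ labels alternating between 0 and 1. Then append ones until the mean exceeds $\frac12+2\varepsilon$, zeros until it falls below $\frac12-2\varepsilon$, and so on. Each phase multiplies $k$ by $1+O(\varepsilon)$, so there are $\Omega(\varepsilon^{-1}\log n)$ phases.

For a plot coreset $S$, the function $t\mapsto\sum_{p\in S}\omega_p(p_y-\frac12)e^{-tp_x^2}$ must change sign that often. A nonzero exponential sum has fewer real zeros than terms. This proves (a).

**Subsets fail:** Let $P_x=\{1,\dots,n\}$ with labels alternating between 0 and 1, and let $\sigma=2$. For large $n$, Poisson summation gives $\mathrm{reg}_P=\frac12\pm0.01$ on $[n/8,7n/8]$. So $\mathrm{reg}_S=\frac12\pm0.26$ on $[n/4,3n/4]$.

Suppose $S$ keeps $k\le n/24$ points. The log-contributions of points $i$ and $j$ differ by an affine function of $q$ with slope $(i-j)/2$. Some $i$ is therefore largest throughout a subinterval of length at least $n/(2k)$. At its midpoint, $i$ exceeds each $j$ by a factor at least $e^{3|i-j|}$. So $\mathrm{reg}_S$ is within $2/(e^3-1)<0.11$ of 0 or 1, a contradiction. This proves (b).

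**The plane:** Let $\eta=1$ and $n=3m$. Fix distinct unit vectors $e_1,\dots,e_m$, and let $d_1\ll d_1'\ll\dots\ll d_m\ll d'_m$ be consecutive positive powers of $\xi\to0$. For $b\in\{0,1\}^m$, cluster $j$ has points at $10e_j$, $(10+d_j)e_j$ and $(10+d'_j)e_j$, with labels $0,b_j,0$.

Take $\sigma_j^2=\sqrt{d_jd_j'}$ and $\|q\|\le4$. The regression of cluster $i$ alone tends to $b_i/3$, $b_j/2$ or $0$, according as $i<j$, $i=j$ or $i>j$. Cluster $j$ dominates at $q=e_j$. So for any plot coreset, the maximum of $\mathrm{reg}_S(\cdot,\sigma_j)$ on $[-2,2]^2$ is at least $0.44$ if $b_j=1$, and at most $0.39$ otherwise.

We count the strings that $k$ points can encode. After merging coincident points, letting $\sigma\to0$ shows that all labels lie in $[-\varepsilon,1+\varepsilon]$. Rounding them to hundredths leaves $2^{O(k)}$ choices.

For each $j$, compare every difference of two log-contributions with all multiples of $0.001$ of magnitude at most $\ln(1000k)$. Each comparison is the sign of an affine function of $q$. These signs and the rounded labels confine $\mathrm{reg}_S(q,\sigma_j)$ to an interval of length less than $0.05$.

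Add the four sides of the square and the constant 1 to this family. The sign vectors it attains are determined by the signs of the $3\times3$ minors of its coefficient matrix [BLSWZ99, §3.5]. Hence those signs and the rounded labels determine $b$.

There are $T=mk^{O(1)}$ minors in all. They have constant degree in the $3k$ coordinates and log-weights of $S$. Any $T$ polynomials of constant degree in $v\le T$ variables attain $(O(T/v))^v$ sign vectors [War68, PR93]. So $2^m\le(mk)^{O(k)}$, which proves (c). ∎

## 5 Conclusion

For a fixed screen, logarithmically many weighted points reproduce every Gaussian smoothing of a time series, and this is optimal. Selection and reweighting alone cannot achieve it, and it fails in two dimensions.

Theorem 1 is an existence result over the reals. We have not bounded the construction time, and its factor $\varepsilon^{-10}$ is too large for practical use. The true exponent of $1/\varepsilon$ lies between 1 and 10.

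## A The Grid Shows No Spurious Values

All mixtures below have nonnegative coefficients.

**Lemma 10.** Let $a>0$ and $0<\theta\le1$. Suppose $\Phi:\mathbb R\to\mathbb R$ has $\Phi''/2=a(1\pm\theta^2/8)$, and $\Phi''$ is $O(\varepsilon(a\theta^2)^{3/2})$-Lipschitz. Then $e^{-\Phi}$ is within a factor $1\pm O(\varepsilon)$ of a mixture of Gaussians of bandwidth at least $(a(1+\theta^2))^{-1/2}$.

*Proof.* Put $b=a\theta^2/2$, and let $\Phi_c$ be the quadratic Taylor polynomial of $\Phi$ at $c$. Each function $e^{-\Phi_c(x)-b(x-c)^2}$ is a multiple of such a Gaussian. Also
$$|\Phi(x)-\Phi_c(x)|\le\min\big\{\tfrac b2(x-c)^2,\;O(\varepsilon)b^{3/2}|x-c|^3\big\}.$$
So $|e^{\Phi-\Phi_c}-1|\le O(\varepsilon)b^{3/2}|x-c|^3e^{b(x-c)^2/2}$. Integrating the Gaussians over $c$ gives $(1\pm O(\varepsilon))\sqrt{\pi/b}\,e^{-\Phi(x)}$. ∎

Call $\sigma\in(0,\sigma_0]$ *good* at $q$ if $\sigma\le2\varepsilon\gamma_0/Z$, or if $\sigma\in[\tau,2\tau]$ for a witness bandwidth $\tau$ of a column within distance 50 of $q$.

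**Lemma 11.** Let $q$ lie in the hull of the grid. Let either $\sigma'=\sigma$ be good at $q$, or $\sigma=0$ and $0<\sigma'\le s(q)/\sqrt2$. Put $\varphi(x)=(\sigma_q/\sigma_x)K_{\sigma_x}(x,q)$. There is a mixture $\chi$ of kernels $K_{\sigma'}(\cdot,z)$ with $|z-q|\le1$ such that
$$\varphi=(1\pm O(\varepsilon))\chi\pm O(e^{-4\Lambda})\quad\text{on }Q_x.$$

*Proof.* Put $r=2Z\sigma_q$. If $|x-q|>r$, the Lipschitz bound gives $\sigma_x\le|x-q|/Z$. So $\varphi(x)\le\Lambda^{O(1)}e^{-Z^2}\le e^{-4\Lambda}$.

Suppose first that $r>\varepsilon L(q)$. Since $s(q)=O(\varepsilon^2L(q)/Z)$, we get $\sigma\ge\varepsilon L(q)/(4Z)$ and $\sigma_q\le2\sigma$. Goodness provides a critical scale of order $\min\{1,Z\sigma/\varepsilon\}$ at the focus nearest $q$. So $s=O(\varepsilon\sigma/Z)$ at $q$ and at all data within $r$ of $q$, and $\chi=K_\sigma(\cdot,q)$ works.

Now suppose $r\le\varepsilon L(q)$, so that $r\le1$. Put $a=\sigma_q^{-2}$ and $\theta=s(q)/\sigma_q$. On $[q-r,q+r]$, Lemma 4(b) gives $\sigma_x=(1\pm O(\varepsilon))\sigma_q$, and the $i$th derivative of $\sigma_x^{-2}$ is $O(a\theta^2/L(q)^i)$ for $1\le i\le3$. Hence $\Phi(x)=(x-q)^2/\sigma_x^2$ satisfies
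$$\Phi''/2=a(1\pm O(\varepsilon)\theta^2),\qquad |\Phi'''|=O(a\theta^2/L(q))=O(\varepsilon a^{3/2}\theta^2/Z).$$

If $\theta<1/Z$, then $\Phi=a(x-q)^2\pm O(\varepsilon)$ on this interval, and we take $\chi=K_{\sigma_q}(\cdot,q)$. Otherwise extend $\Phi$ to $\mathbb R$ by keeping $\Phi''$ constant beyond each end, and take $\chi$ from Lemma 10.

In both cases the bandwidths are at least $\sigma_q/\sqrt{1+\theta^2}\ge\sigma'$, because $\sigma^2=\sigma_q^2(1-\theta^2)$. A wider Gaussian is a mixture of narrower ones, so $\chi$ is a mixture of kernels $K_{\sigma'}$.

Finally, $\chi(x)\le2e^{-2Z^2}$ for $|x-q|\ge r$. Centers to the right of $q+r$ contribute at most $\chi(q+r)$ at any $x\le q+r$. They can therefore be dropped, as can those to the left of $q-r$. ∎

*Proof of Lemma 6.* **Good bandwidths:** Let $q\in H_2$, and let $\sigma$ be good at $q$. Let $I$ be the interval of values of $\mathrm{reg}_Q(\cdot,\sigma)$ on $H_2\cap[q-17,q+17]$. We claim that $\mathrm{reg}_G(q,\sigma)$ is within $O(\varepsilon)$ of $I$.

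Floor points farther than 8 from $q$ are negligible. The others have labels within $\varepsilon$ of $I$, by Lemma 3. There are four cases.

1. *$q$ is beyond the grid.* Then $D\ge0.9\Lambda^{-4}$. If $\kappa\le\Lambda^6$, then $\sigma\ge\Lambda^{-5}$ and the aggregates are faithful. Otherwise their kernels are at most $e^{-\kappa\Lambda^{-4}/8}\le e^{-\Lambda^2/8}$ times that of the outermost floor point, so they are negligible.

2. *$q$ is in the hole of $J$ and $\sigma\le\sigma_J/10$.* A floor point is within $0.1g_J$ of $q$, and all aggregates are at least $0.4g_J$ away. Their share is $O(n)e^{2\Lambda-15\Lambda}$.

3. *Otherwise, if $\sigma\ge s(q)/2$.* The nearest floor point gives $\mathrm{kde}_G\ge e^{-3\Lambda}$. For $|x-q|\le2Z\sigma_q$ we have $s(x)\le3\sigma$, so (1) applies. Farther points move by at most $0.55|x-q|$, so $\psi(x)\le2e^{-7\Lambda}$. By Lemma 11,
$$\psi=(1\pm O(\varepsilon))(\sigma/\sigma_q)\chi\pm O(e^{-4\Lambda}).$$
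The $\chi$-weighted mean of the labels lies in $I$, and the additive errors are negligible against $\mathrm{kde}_G$. Apply Lemma 1 to the data and the floor together.

4. *Otherwise.* Now $\sigma<s(q)/2$. So $q$ is not in a hole, since there $s(q)\le\sigma_J/10$. Grid points farther than $Zs(q)$ are negligible against the nearest floor point. Each nearer aggregate, at $z$ say, has $\sigma\le s(z)/\sqrt2$ and shares its position with a floor point. Its weights are $T(x,z)=(\varepsilon/\sqrt\pi)\varphi(x)\pm e^{-4\Lambda}$, where $\varphi$ is taken at query $z$ and bandwidth 0. By Lemmas 11 and 1, the mean label of this pair is within $O(\varepsilon)$ of $I$.

**All bandwidths:** Let $q\in H_1$, $\sigma\le\sigma_0$ and $v=\mathrm{reg}_G(q,\sigma)$. Consider the witness bandwidths below $\sigma$ of the columns within distance 30 of $q$. Let $\tau$ be the largest among these and $\varepsilon\gamma_0/Z$. If $\sigma\le2\tau$, then $\sigma$ is good and we are done.

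Otherwise apply Lemma 3 to $G$. It takes the value $v\pm\varepsilon$ at bandwidth $2\tau$, at a point of $H_2$ within 9 of $q$. That bandwidth is good there. So $Q$ takes the value $v\pm O(\varepsilon)$ at bandwidth $2\tau$, at a point of $H_2$ within 26 of $q$.

The column of that point thus has a witness for a level $v\pm O(\varepsilon)$, with bandwidth at least $2\tau$. By the choice of $\tau$, this bandwidth is at least $\sigma$. Lemma 3, applied to $Q$ at the witness, completes the proof. ∎
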